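\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Grass}{\mathrm{Grass}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\PGL}{\mathrm{PGL}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Non-degenerate Systems over Small Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system with $m$ inputs and $p$ outputs is non-degenerate over a field if no static compensator with entries in that field makes the closed loop polynomial vanish identically. Its McMillan degree is then at least $mp$. Gorla and Rosenthal attained this bound with monomial systems, and showed that for $m,p\geq 2$ these require a field with more than $\max\{m,p\}$ elements.

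We prove that the bound $mp$ is attained over every field, for compensators with entries in that field. Over a finite field the example is an explicit Hankel matrix. For compensators over the algebraic closure, we attain degree $mp$ over $\F_q$ whenever $m+p\leq q^2-q+1$. For $m,p\geq2$ we show that a system with this stronger property and a torus symmetry requires $q^2>\max\{m,p\}$, and that degree at most $3mp\lceil\log_q\min\{m,p\}\rceil$ can be reached over every $\F_q$.
\end{abstract}

\section{Introduction}\label{sec:1}

Fix a field $\F$ and integers $m,p\geq1$. Consider a system
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\]
over $\F$ with $m$ inputs and $p$ outputs, given by a minimal realization of order $n$. Write its transfer function as a left coprime fraction $D^{-1}(s)N(s)$ with $\det D(s)=\det(sI-A)$. A \emph{compensator} is an $m\times(m+p)$ matrix $H=[K_1\ K_2]$ of rank $m$, and its \emph{closed loop polynomial} is
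\[
\phi_H(s)=\det\begin{bmatrix}K_1&K_2\\ N(s)&D(s)\end{bmatrix}.
\]
The feedback law $u=Ky$ corresponds to $H=[I\ K]$, for which $\phi_H(s)=\det(sI-A-BKC)$. Allowing $K_1$ to be singular extends the set of feedback laws to the Grassmann variety $\Grass(m,\F^{m+p})$.

\begin{definition}
Let $\E$ be an extension field of $\F$. The system is \emph{non-degenerate over $\E$} if $\phi_H\neq0$ for every compensator $H$ with entries in $\E$. It is \emph{absolutely non-degenerate} if it is non-degenerate over the algebraic closure $\bar\F$.
\end{definition}

Non-degeneracy over $\F$ says that the extended pole placement map $H\mapsto[\phi_H]\in\PP^n$ is defined at all $\F$-rational points of the Grassmann variety. Absolute non-degeneracy says that it is a morphism. Over an algebraically closed field the two notions agree, and they underlie the pole placement theorem of Brockett and Byrnes~\cite{BB}.

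A system which is non-degenerate over $\F$ has $n\geq mp$. Gorla and Rosenthal~\cite[Section~3.2]{GR} obtained absolutely non-degenerate systems with $n=mp$ from \emph{MDS matrices}, that is, matrices whose full size minors are all non-zero. Their systems are monomial. They also proved that, for $m,p\geq2$, every monomial system over a field with $q\leq\max\{m,p\}$ elements is degenerate. In this range they gave one non-degenerate example, with $q=m=p=2$. This leaves open whether a small field forces a larger McMillan degree. For compensators over the ground field it never does.

\begin{theorem}\label{main}
Let $\F$ be any field. There is an $m$-input, $p$-output system over $\F$ of McMillan degree $n$ which is non-degenerate over $\F$ if and only if $n\geq mp$. For $\F=\F_q$ the system can be chosen non-degenerate over all the fields $\F_{q^e}$ with $\gcd(e,m+p)=1$ at once.
\end{theorem}

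The proof replaces MDS codes by maximum rank distance codes, which exist over every finite field. The systems obtained in this way also settle a second extremal question. Over an algebraically closed field, all $mp$ poles of a non-degenerate system of degree $mp$ can be assigned. Over a finite field the number which can be guaranteed is exactly $m+p-1$.

\begin{theorem}\label{poles}
Consider systems and compensators over $\F_q$, with $K_1$ allowed to be singular.
\begin{enumerate}
\item[(a)] For every system and every monic $g\in\F_q[s]$ of degree at most $m+p-1$, some closed loop polynomial is divisible by $g$.
\item[(b)] For every $n\geq mp$ and every monic irreducible $f\in\F_q[s]$ of degree $m+p$, there is a system of McMillan degree $n$, non-degenerate over $\F_q$, none of whose closed loop polynomials is divisible by $f$.
\end{enumerate}
\end{theorem}

Part (a) is a congruence of Chevalley--Warning type and follows from standard tools. The point of the theorem is that it cannot be improved.

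For absolute non-degeneracy we lower the field size needed in~\cite{GR} to about its square root. We also show that no construction with a torus symmetry can do much better. Such symmetries are defined in Section~\ref{sec:torus}; monomial systems and the osculating normal curve have one.

\begin{theorem}\label{absolute}
Let $m,p\geq2$ and let $q$ be a prime power.
\begin{enumerate}
\item[(a)] If $m+p\leq q^2-q+1$, there is an absolutely non-degenerate system over $\F_q$ of McMillan degree $mp$ with a torus symmetry.
\item[(b)] If an absolutely non-degenerate system over $\F_q$, of any degree, has a torus symmetry, then $q^2>\max\{m,p\}$.
\item[(c)] For every $q$ there is an absolutely non-degenerate system over $\F_q$ of McMillan degree at most $3mp\lceil\log_q\min\{m,p\}\rceil$.
\end{enumerate}
\end{theorem}

We do not know whether absolutely non-degenerate systems of degree exactly $mp$ exist for all $q$, $m$ and $p$.

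The same polynomial matrices are studied in computer science, where their values are called lossless rank extractors. In our terms, and for $p\leq m$, the matrix $[s^{ij}]$ of Gabizon and Raz~\cite{GabRaz} is absolutely non-degenerate over every field and has degree $mp(p+1)/2$. The matrix of Forbes and Shpilka~\cite{FS,FSS} has degree $mp$, but it is monomial and uses an element of multiplicative order at least $m+p$. Guo, Raj, Shangguan and Zhang~\cite{GRSZ} combine the two constructions. Read on the projective line, their idea is the case $k=1$ of Proposition~\ref{levels} below, which for fixed $q$ still gives a bound of order $mp^2$. The main results of~\cite{GRSZ}, and the earlier ones of Guruswami, Xing and Yuan~\cite{GXY} with a logarithmic loss, use curves of growing genus, so they do not yield linear systems. Maximum rank distance codes over rational function fields were constructed by Pratihar and Randrianarisoa~\cite{PR}, using automorphisms and an extension of the field of constants.

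Section~\ref{sec:2} translates the problem into one about polynomial matrices and treats large fields. Theorems~\ref{main} and~\ref{poles} are proved in Section~\ref{sec:3}, and Theorem~\ref{absolute} in Section~\ref{sec:4}.

\section{Polynomial matrices and a proof of Theorem~\ref{main} over large fields}\label{sec:2}

The material of this section is known. From now on we put $\ell=m+p$ and number the columns of a matrix starting from $0$.

Let $M(s)$ be a $p\times\ell$ polynomial matrix over $\F$ of rank $p$. For a multi-index $\alpha=(\alpha_1<\dots<\alpha_p)$ let $g_\alpha(s)$ be the corresponding full size minor. The \emph{degree} of $M(s)$ is
\[
\max_\alpha\deg g_\alpha-\deg\gcd_\alpha g_\alpha .
\]
This is the degree of the Hermann--Martin map $h:\PP^1\to\Grass(p,\bar\F^\ell)$ which extends $s\mapsto\rowsp M(s)$. It depends only on the row space of $M(s)$ over $\F(s)$. It does not change under field extensions or under right multiplication by a constant invertible matrix.

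By~\cite{Fo} the row space has a left prime, row reduced basis, and the row degrees of such a basis add up to the degree $n$ of $M(s)$. After right multiplication by an element of $\GL_\ell(\F)$, the leading row coefficient matrix of this basis is $[0\ I_p]$. The basis then has the form $[N(s)\ D(s)]$, where $D^{-1}(s)N(s)$ is strictly proper of McMillan degree $n$. So every such matrix represents a system, and it suffices to construct matrices.

Given a compensator $H$ over $\E$, choose an $\ell\times p$ matrix $V$ whose columns span $\ker H$, and a matrix $U$ with $HU=I_m$. Multiplying by the invertible matrix $[U\ V]$ gives
\begin{equation}\label{kernel}
\det\begin{bmatrix}H\\ M(s)\end{bmatrix}\cdot\det[U\ V]=\det\bigl(M(s)V\bigr).
\end{equation}
Hence $M(s)$ is non-degenerate over $\E$ if and only if $\det(M(s)V)\neq0$ for every $V\in\E^{\ell\times p}$ of rank $p$. The operations of the previous paragraph preserve this property.

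\begin{remark}\label{lower}
If $n<mp$, a row reduced left prime basis has a row of degree at most $m-1$. Its coefficient vectors lie in the row space of some compensator $H$ over $\F$, and then $\phi_H=0$. This is the ``only if'' part of Theorem~\ref{main}; see~\cite[Section~2]{GR}.
\end{remark}

\begin{remark}\label{dual}
The orthogonal complement of $\rowsp M(s)$ in $\F(s)^\ell$ has the same Pl\"ucker coordinates up to sign and order, hence the same degree. Two subspaces are complementary exactly when their orthogonal complements are. Passing to the orthogonal complement therefore exchanges $m$ and $p$ and preserves non-degeneracy over any $\E$.
\end{remark}

The next lemma is the pivot argument of~\cite[Section~3.2]{GR}, stated at an arbitrary point. We write $\alpha\leq\beta$ if $\alpha_i\leq\beta_i$ for all $i$.

\begin{lemma}\label{pivot}
Suppose that all $g_\alpha$ are non-zero, and that for some $\theta\in\bar\F$ we have $\ord_\theta g_\alpha<\ord_\theta g_\beta$ whenever $\alpha\leq\beta$ and $\alpha\neq\beta$. Then $M(s)$ is absolutely non-degenerate.
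\end{lemma}

\begin{proof}
Bring $V\in\bar\F^{\ell\times p}$ into column echelon form, with the first non-zero entries of the columns in rows $\alpha_1<\dots<\alpha_p$. Its full size minors satisfy $V_\alpha\neq0$, and $V_\beta=0$ unless $\beta\geq\alpha$. In the Cauchy--Binet expansion $\det(M(s)V)=\sum_\beta V_\beta g_\beta(s)$, the term $\beta=\alpha$ is thus the only non-zero term of least order at $\theta$.
\end{proof}

Assume that $\F$ contains distinct elements $t_0,\dots,t_{\ell-1}$, and let $n=mp+d$ with $d\geq0$. Put $\sigma_j=j$ for $j<\ell-1$ and $\sigma_{\ell-1}=\ell-1+d$. The minors of
\begin{equation}\label{monomial}
\bigl[t_j^{\,i}s^{\sigma_j}\bigr]_{0\leq i<p,\ 0\leq j<\ell}
\end{equation}
are non-zero constant multiples of $s^{\sigma_{\alpha_1}+\dots+\sigma_{\alpha_p}}$. The matrix has degree $n$, and Lemma~\ref{pivot} applies with $\theta=0$. This proves Theorem~\ref{main} for every field with at least $\ell$ elements.

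\section{A proof of Theorem~\ref{main} over finite fields}\label{sec:3}

Lemma~\ref{pivot} looks at the order of vanishing of $\det(M(s)V)$ at a point. We will instead arrange that, at one point of degree $\ell$ over $\F_q$, none of these determinants vanishes at all. The tool is the classical Moore determinant, whose proof we recall.

\begin{lemma}\label{moore}
Let $L/\E$ be a cyclic extension of degree $\ell$, with Galois group generated by $\tau$. If $v_1,\dots,v_p\in L$ are linearly independent over $\E$, then the matrix $[\tau^k v_j]_{0\leq k<p,\,1\leq j\leq p}$ is invertible.
\end{lemma}

\begin{proof}
Put $v=(v_1,\dots,v_p)$. If the matrix is singular, then for some $k<p$ the vector $\tau^kv$ lies in the $L$-span of $v,\dots,\tau^{k-1}v$. This span is then stable under $\tau$, so the $\ell\times p$ matrix with rows $v,\tau v,\dots,\tau^{\ell-1}v$ has rank less than $p$. Now extend $v_1,\dots,v_p$ to a basis of $L$ over $\E$. The resulting $\ell\times\ell$ matrix is invertible by the linear independence of automorphisms, a contradiction.
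\end{proof}

\subsection{A Hankel system}\label{sec:hankel}

Let $f\in\F_q[s]$ be monic and irreducible of degree $\ell$, and let $\theta$ be a root. The roots of $f$ are $\theta_k=\theta^{q^k}$, with $k$ read modulo $\ell$. Define
\begin{equation}\label{defu}
P_k(s)=\prod_{i=1}^m(s-\theta_{k+i}),\qquad u_j(s)=\sum_{k=0}^{\ell-1}\theta_k^{\,j}P_k(s)\quad(j\geq0).
\end{equation}
The Frobenius map permutes the summands of $u_j$ cyclically. Hence $u_j\in\F_q[s]$, and $\deg u_j\leq m$.

\begin{proposition}\label{hankel}
The matrix
\[
M(s)=\begin{bmatrix}
u_0&u_1&\cdots&u_{\ell-1}\\
u_1&u_2&\cdots&u_{\ell}\\
\vdots&\vdots&&\vdots\\
u_{p-1}&u_p&\cdots&u_{\ell+p-2}
\end{bmatrix}
\]
is left prime of degree $mp$. If $\gcd(e,\ell)=1$, then
\begin{equation}\label{atheta}
\det\bigl(M(\theta)V\bigr)\neq0\quad\text{for every }V\in\F_{q^e}^{\ell\times p}\text{ of rank }p.
\end{equation}
For each $n>mp$ there is also a left prime matrix over $\F_q$ of degree $n$ which satisfies \eqref{atheta} for all such $e$.
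\end{proposition}

\begin{proof}
Let $T=[\theta_k^{\,j}]_{0\leq k,j<\ell}$, an invertible Vandermonde matrix with rows indexed by $k$. The square Hankel matrix $R(s)=[u_{i+j}(s)]_{0\leq i,j<\ell}$ factors as
\begin{equation}\label{factor}
R(s)=T^{t}\,\diag\bigl(P_0(s),\dots,P_{\ell-1}(s)\bigr)\,T.
\end{equation}
Call its rows $r_0,\dots,r_{\ell-1}$, so that $M(s)$ consists of $r_0,\dots,r_{p-1}$. By \eqref{factor}, the coefficient of $s^m$ in $R(s)$ is the invertible matrix $T^tT$, and $R(\lambda)$ is invertible whenever $f(\lambda)\neq0$.

We have $P_k(\theta)=0$ if and only if $k+i\equiv0\pmod\ell$ for some $1\leq i\leq m$, that is, if and only if $p\leq k\leq\ell-1$. Let $\Gamma$ consist of the first $p$ rows of $T$. Then all rows of $R(\theta)$ lie in the row space of $\Gamma$, and
\begin{equation}\label{SGamma}
M(\theta)=S\,\Gamma,\qquad S=\bigl[\theta_k^{\,i}\bigr]_{0\leq i,k<p}\,\diag\bigl(P_0(\theta),\dots,P_{p-1}(\theta)\bigr).
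\end{equation}
The matrix $S$ is invertible.

Thus $M(s)$ has rank $p$ at $\theta$, and by conjugation at every root of $f$. At all other points it has rank $p$ because $R(\lambda)$ is invertible. So $M(s)$ is left prime. It is row reduced with all row degrees equal to $m$, so its degree is $mp$.

Let $\E=\F_{q^e}$ with $\gcd(e,\ell)=1$. Then $\E(\theta)/\E$ is cyclic of degree $\ell$, and its Galois group has a generator $\tau$ with $\tau\theta=\theta^q$. If $V\in\E^{\ell\times p}$ has rank $p$, the entries of
\[
(v_1,\dots,v_p)=(1,\theta,\dots,\theta^{\ell-1})\,V
\]
are linearly independent over $\E$, and $\Gamma V=[\tau^kv_j]$. Now \eqref{atheta} follows from \eqref{SGamma} and Lemma~\ref{moore}.

Finally let $n=mp+d$ with $d\geq1$. By \eqref{SGamma} we can write $r_p(\theta)=\sum_{i<p}c_ir_i(\theta)$. Choose $a(s)\in\{s^d,s^d+1\}$ with $a(\theta)+c_{p-1}\neq0$, and replace the last row of $M(s)$ by $a\,r_{p-1}+r_p$. The value at $\theta$ is multiplied on the left by an invertible matrix, so \eqref{atheta} still holds. The new matrix is left prime for the same reasons as before. Its leading row coefficient matrix is unchanged, and its row degrees are $m,\dots,m,m+d$. Its degree is therefore $n$.
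\end{proof}

By \eqref{kernel} and \eqref{atheta}, no closed loop polynomial of these systems over $\F_{q^e}$ vanishes at $\theta$. In particular, none is zero and none is divisible by $f$. This completes the proofs of Theorem~\ref{main} and of Theorem~\ref{poles}(b).

\begin{example}
Let $q=2$ and $m=p=3$, a case in which every monomial system is degenerate. For $f=s^6+s+1$, formula \eqref{defu} gives
\[
M(s)=\begin{bmatrix}
s&s^2+s+1&s^2&s+1&s&s^3+s\\
s^2+s+1&s^2&s+1&s&s^3+s&s^2+1\\
s^2&s+1&s&s^3+s&s^2+1&s+1
\end{bmatrix}.
\]
This system has degree $9$ and is non-degenerate over $\F_{2^e}$ for every $e$ prime to $6$.
\end{example}

\subsection{Non-degenerate systems and MRD codes}

Keep $f$ and $\theta$ as above, and put $L=\F_q(\theta)$. The \emph{rank} of a vector in $L^\ell$ is the dimension of the $\F_q$-span of its entries.

\begin{definition}
A $p$-dimensional $L$-subspace $\mathcal C\subset L^\ell$ is a \emph{maximum rank distance (MRD) code} if all its non-zero vectors have rank at least $m+1$.
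\end{definition}

A vector $c$ has rank at most $m$ exactly when $cV=0$ for some $V\in\F_q^{\ell\times p}$ of rank $p$. So a $p\times\ell$ matrix $G$ over $L$ generates an MRD code if and only if $\det(GV)\neq0$ for all such $V$. The matrix $\Gamma$ above generates the MRD code of Delsarte~\cite{De} and Gabidulin~\cite{Ga}. Any other MRD code can be used in its place, and the rank distance itself forces the degree to be $mp$.

\begin{proposition}
For every MRD code $\mathcal C\subset L^\ell$ of dimension $p$ there is a $p\times\ell$ matrix $M(s)$ over $\F_q[s]$ of degree $mp$, non-degenerate over $\F_q$, with $\rowsp M(\theta)=\mathcal C$.
\end{proposition}

\begin{proof}
The module $\Lambda=\{r\in\F_q[s]^\ell: r(\theta)\in\mathcal C\}$ is free of rank $\ell$. The quotient $\F_q[s]^\ell/\Lambda\cong L^\ell/\mathcal C$ has dimension $\ell m$ over $\F_q$, so the row degrees of a row reduced basis of $\Lambda$ add up to $\ell m$.

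Suppose that $r\in\Lambda$ is non-zero of degree less than $m$. Then $r(\theta)\neq0$, and its entries lie in the $\F_q$-span of $1,\theta,\dots,\theta^{m-1}$. This contradicts the MRD property. Hence all $\ell$ basis vectors have degree exactly $m$.

Their values at $\theta$ span $\mathcal C$. Let $M(s)$ consist of $p$ of them whose values form a basis of $\mathcal C$. Then $\det(M(\theta)V)\neq0$ for all $V\in\F_q^{\ell\times p}$ of rank $p$, so $M(s)$ is non-degenerate over $\F_q$. Its degree is at most $mp$, and equality holds by Remark~\ref{lower}.
\end{proof}

\subsection{The number of assignable poles}

We now prove Theorem~\ref{poles}(a). It shows in particular that the polynomial $f$ of Section~\ref{sec:hankel} cannot be replaced by one of smaller degree. Let $X$ be the Grassmann variety of $m$-planes in $\ell$-space over $\F_q$, with its Pl\"ucker line bundle $\cO(1)$. We use two known facts.

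The first is the trace formula of Fulton~\cite{Fu}. Let $\mathcal M$ be a coherent sheaf on a projective variety $Y$ over $\F_q$. Let $\psi$ be an additive endomorphism of $\mathcal M$ with $\psi(ax)=a^q\psi(x)$ for local sections $a$ of $\cO_Y$ and $x$ of $\mathcal M$. Then, in $\F_q$,
\[
\sum_{y\in Y(\F_q)}\tr\bigl(\psi\mid\mathcal M\otimes\kappa(y)\bigr)=\sum_i(-1)^i\tr\bigl(\psi\mid H^i(Y,\mathcal M)\bigr).
\]

The second is that $H^i(X,\cO(-k))=0$ for all $i$ when $1\leq k\leq\ell-1$. This is clear for $i=0$. For $0<i<mp$ it holds because the homogeneous coordinate ring of $X$ is Cohen--Macaulay~\cite{Ho}. For $i=mp$ it follows from Serre duality, since the canonical bundle is $\cO(-\ell)$.

\begin{proof}[Proof of Theorem~\ref{poles}(a)]
Let $\Phi$ be a form over $\F_q$ of degree $k(q-1)$ in the Pl\"ucker coordinates, with $1\leq k\leq\ell-1$. It has a well defined value $\Phi(y)\in\F_q$ at each $y\in X(\F_q)$. This value is the trace at $y$ of the endomorphism $\psi(x)=\Phi\,x^q$ of $\cO(-k)$. The two facts above give
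\begin{equation}\label{sumzero}
\sum_{y\in X(\F_q)}\Phi(y)=0.
\end{equation}

Let $d=\deg g\leq\ell-1$. The coefficients of the remainder of $\phi_H$ modulo $g$ are linear forms $L_1,\dots,L_d$ over $\F_q$ in the Pl\"ucker coordinates of $H$. The number of their common zeros in $X(\F_q)$, read in $\F_q$, equals
\[
\sum_{y\in X(\F_q)}\ \prod_{i=1}^d\bigl(1-L_i^{q-1}(y)\bigr).
\]
Expand the product. By \eqref{sumzero} only the constant term contributes, so the sum equals $|X(\F_q)|$, which is $1$ modulo $q$. Hence a common zero exists.
\end{proof}

\begin{remark}
If $\ell$ divides $q-1$, the bound $m+p-1$ is sharp even for absolutely non-degenerate systems of degree $mp$. Let $a$ generate $\F_q^*$. Then $f=s^\ell-a$ is irreducible, and $\theta^q=\zeta\theta$ for an element $\zeta\in\F_q$ of order $\ell$. The matrix $[\zeta^{ij}s^j]$ has the form \eqref{monomial}, and its value at $\theta$ is $\Gamma$. So no closed loop polynomial over $\F_q$ is divisible by $f$.
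\end{remark}

\section{Absolute non-degeneracy and a proof of Theorem~\ref{absolute}}\label{sec:4}

We return to Lemma~\ref{pivot}, but apply it at a point which is not rational. The constants in the matrix may then come from the larger field $\F_q(\theta)$, as long as the Frobenius map permutes the columns. In this section $m,p\geq2$, and $\tau$ is the automorphism of $\bar\F_q[s]$ which raises the coefficients to the $q$-th power and fixes $s$. We use the following case of Galois descent.

\begin{lemma}\label{descent}
Let $M(s)$ be a matrix over $\bar\F_q[s]$ whose columns satisfy $\tau w_j=w_{\pi(j)}$ for a permutation $\pi$. Then $M(s)T$ has entries in $\F_q[s]$ for some invertible matrix $T$ over $\bar\F_q$.
\end{lemma}

\begin{proof}
A cycle of $\pi$ of length $d$ gives columns $w,\tau w,\dots,\tau^{d-1}w$ with $\tau^dw=w$. Choose a basis $\beta_1,\dots,\beta_d$ of $\F_{q^d}$ over $\F_q$, and replace these columns by $\sum_{b=0}^{d-1}\tau^b(\beta_iw)$ for $i=1,\dots,d$. The new columns are fixed by $\tau$. The transformation is invertible by Lemma~\ref{moore}.
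\end{proof}

\subsection{Twisted monomial systems}\label{sec:torus}

\begin{definition}
A system with Hermann--Martin map $h$ has a \emph{torus symmetry} if over $\bar\F$ there is a non-trivial homomorphism of algebraic groups
\[
\mathbb G_m\longrightarrow\PGL_\ell\times\PGL_2,\qquad z\longmapsto(\rho_z,\gamma_z),
\]
such that $h(\gamma_zs)=\rho_z\cdot h(s)$ for all $z$ and all $s\in\PP^1$.
\end{definition}

A monomial matrix $[c_{ij}s^{a_i+b_j}]$ has such a symmetry: the substitution $s\mapsto zs$ acts on its row space by scaling coordinate $j$ by $z^{b_j}$. This covers the monomial systems and both osculating normal curves of~\cite{GR}. The property is preserved by linear changes of coordinates and by M\"obius transformations over $\bar\F$.

\begin{proof}[Proof of Theorem~\ref{absolute}(a)]
Fix $\theta\in\F_{q^2}\setminus\F_q$. The set $\F_{q^2}\setminus\F_q$ consists of $(q^2-q)/2$ conjugate pairs, and $\ell\leq q^2-q+1$. So we can choose distinct $t_0,\dots,t_{\ell-1}\in\F_{q^2}$ with $t_j^q=t_{\ell-1-j}$, taking $0$ as the middle element if $\ell$ is odd. Put
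\[
M(s)=\bigl[t_j^{\,i}\,(s-\theta)^j(s-\theta^q)^{\ell-1-j}\bigr]_{0\leq i<p,\ 0\leq j<\ell}.
\]
Write $|\alpha|=\alpha_1+\dots+\alpha_p$. The minor $g_\alpha$ is a non-zero constant times
\[
(s-\theta)^{|\alpha|}(s-\theta^q)^{p(\ell-1)-|\alpha|}.
\]
By Lemma~\ref{pivot} the matrix is absolutely non-degenerate. Each of the two exponents has minimum $\binom p2$, so the degree of $M(s)$ is $p(\ell-1)-2\binom p2=mp$. The map $\tau$ exchanges columns $j$ and $\ell-1-j$, and Lemma~\ref{descent} gives an equivalent matrix over $\F_q$. In the coordinate $y=(s-\theta)/(s-\theta^q)$ the row space is that of $[t_j^{\,i}y^j]$, so there is a torus symmetry.
\end{proof}

For example, over $\F_{11}$ this reaches degree $mp$ whenever $m+p\leq111$, while a non-degenerate monomial system needs $m,p\leq10$. The gain stops at quadratic extensions because a one-dimensional torus splits over such an extension.

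\begin{proof}[Proof of Theorem~\ref{absolute}(b)]
Let $G$ be the closed subgroup of $\PGL_\ell\times\PGL_2$, with its reduced structure, which consists of the pairs $(\rho,\gamma)$ with $h\circ\gamma=\rho\cdot h$. It is stable under Frobenius, hence defined over $\F_q$. Its identity component has a maximal torus $\mathcal T$ defined over $\F_q$ \cite[Theorem~18.2]{Bo}. By hypothesis $\mathcal T$ is non-trivial.

We claim that no non-trivial cocharacter of $G$ has the form $z\mapsto(\rho_z,1)$. Otherwise, lift $\rho_z$ to $\GL_\ell$ and let $W_1,\dots,W_r$ be its weight spaces, where $r\geq2$. Every $h(s)$ is then the direct sum of the spaces $h(s)\cap W_i$. Their dimensions $p_i$ are upper semicontinuous in $s$ and have constant sum, so they are constant. Since $r\geq2$ and $0<m<\ell$, there are at least two integer vectors $(m_i)$ with $0\leq m_i\leq\dim W_i$ and $\sum m_i=m$. Choose one which differs from $(\dim W_i-p_i)$. Then $m_i+p_i>\dim W_i$ for some $i$. A direct sum of $m_i$-dimensional subspaces of the $W_i$ therefore meets every $h(s)$ non-trivially. This contradicts absolute non-degeneracy and proves the claim.

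Tori in $\PGL_2$ have dimension at most one, so the claim gives $\dim\mathcal T=1$. The Galois group acts on the cocharacter lattice of $\mathcal T$ by $\pm1$. Hence there is a non-trivial cocharacter $z\mapsto(\rho_z,\gamma_z)$ defined over $\F_{q^2}$. Maximal split tori of $\PGL_\ell$ are conjugate over the ground field \cite[Theorem~20.9]{Bo}, so after a change of basis over $\F_{q^2}$ all $\rho_z$ are diagonal. By the claim $z\mapsto\gamma_z$ is non-trivial. It has two fixed points on $\PP^1$ and is transitive on the remaining points.

Choose $s_0\in\PP^1(\F_{q^2})$ which is not fixed, and a $p\times\ell$ matrix $M_0$ over $\F_{q^2}$ with row space $h(s_0)$. Suppose that a full size minor of $M_0$ is zero. The corresponding Pl\"ucker coordinate of $h$ then vanishes on the orbit of $s_0$, hence identically, and the system is degenerate. So $M_0$ is an MDS matrix over $\F_{q^2}$.

We finish with the classical bound used in~\cite[Section~3.2]{GR}. Write $M_0=[I_p\ Z]$ after row operations. All entries and all $2\times2$ minors of $Z$ are non-zero. The $m$ ratios $Z_{1j}/Z_{0j}$ are thus distinct non-zero elements of $\F_{q^2}$, and so are the $p$ ratios $Z_{i1}/Z_{i0}$. Therefore $\max\{m,p\}\leq q^2-1$.
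\end{proof}

\subsection{Arbitrary finite fields}

A point of degree $k$ makes $q^k$ constants available, at the cost of a factor of about $k$ in the degree. We combine this with an idea of~\cite{GRSZ}: a constant may be reused as a Vandermonde node after multiplication by a function with a different order of vanishing.

\begin{proposition}\label{levels}
For every $k\geq1$ there is an absolutely non-degenerate $p\times\ell$ matrix over $\F_q[s]$ of degree at most
\[
kp(m+k-1)+k\binom p2\frac{\ell-1}{q^k-1}.
\]
\end{proposition}

\begin{proof}
Let $\Pi\in\F_q[s]$ be monic and irreducible of degree $k$, with roots $\theta_b=\theta^{q^b}$ for $b$ modulo $k$. Consider the pairs $(a,\lambda)\in\F_{q^k}^*\times\{0,1,2,\dots\}$, on which $\tau$ acts through the first coordinate. List them orbit by orbit in order of non-decreasing $\lambda$, and stop after the first orbit which brings their number to at least $\ell$. We obtain pairs $(a_j,\lambda_j)$ for $0\leq j<\ell'$, where
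\[
\ell\leq\ell'\leq\ell+k-1,\qquad \lambda_0\leq\dots\leq\lambda_{\ell'-1}=:\mu\leq\frac{\ell-1}{q^k-1}.
\]
The last inequality holds because the $\mu(q^k-1)$ pairs with $\lambda<\mu$ are fewer than $\ell$. The action of $\tau$ defines a permutation $\pi$ of $\{0,\dots,\ell'-1\}$ with $\pi^k=\mathrm{id}$. Set
\[
t_j=a_j\Pi^{\lambda_j},\qquad Q_j=\prod_{b=0}^{k-1}(s-\theta_b)^{\pi^{-b}(j)},\qquad M(s)=\bigl[t_j^{\,i}\,Q_j\bigr]_{0\leq i<p,\ 0\leq j<\ell'}.
\]
We have $\tau t_j=t_{\pi(j)}$ and $\tau Q_j=Q_{\pi(j)}$, so $\tau$ permutes the columns. The minors are
\[
g_\alpha=\prod_{i}Q_{\alpha_i}\prod_{i<i'}\bigl(t_{\alpha_{i'}}-t_{\alpha_i}\bigr).
\]

For $j<j'$, either $\lambda_j<\lambda_{j'}$ or $a_j\neq a_{j'}$. In both cases $\ord_\theta(t_{j'}-t_j)=\lambda_j$. Since $\ord_\theta Q_j=j$, we get
\[
\ord_\theta g_\alpha=\sum_{i=1}^p\bigl(\alpha_i+(p-i)\lambda_{\alpha_i}\bigr).
\]
This increases strictly with $\alpha$. By Lemma~\ref{pivot}, applied with $\ell'$ columns, $M(s)$ is absolutely non-degenerate.

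For each $b$, the exponent of $s-\theta_b$ in $\prod_iQ_{\alpha_i}$ is a sum of $p$ distinct elements of $\{0,\dots,\ell'-1\}$. It lies between $\binom p2$ and $\binom p2+p(\ell'-p)$. Also $\deg(t_{j'}-t_j)\leq k\mu$. Hence every $g_\alpha$ is $\Pi^{\binom p2}$ times a polynomial of degree at most
\[
kp(\ell'-p)+k\binom p2\mu .
\]
The same is true of every constant linear combination of the $g_\alpha$, and so of the minors of the matrix over $\F_q$ given by Lemma~\ref{descent}. Keep $\ell$ columns of that matrix. The result is still absolutely non-degenerate, as one sees by adding zero rows to $V$, and it satisfies the stated degree bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{absolute}(c)]
By Remark~\ref{dual} we may assume that $2\leq p\leq m$. Take $k=\lceil\log_qp\rceil$. Then $1\leq k\leq m$ and $q^k-1\geq p-1$. The bound of Proposition~\ref{levels} is at most
\[
2kmp+\tfrac12kp(\ell-1)\leq3kmp.\qedhere
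\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bo}
Borel, A.: Linear Algebraic Groups, second edn. Springer, New York (1991)

\bibitem{BB}
Brockett, R.W., Byrnes, C.I.: Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint. IEEE Trans. Automat. Control \textbf{26}, 271--284 (1981)

\bibitem{De}
Delsarte, P.: Bilinear forms over a finite field, with applications to coding theory. J. Combin. Theory Ser. A \textbf{25}, 226--241 (1978)

\bibitem{FSS}
Forbes, M.A., Saptharishi, R., Shpilka, A.: Hitting sets for multilinear read-once algebraic branching programs, in any order. In: Proc. 46th ACM Symposium on Theory of Computing (2014)

\bibitem{FS}
Forbes, M.A., Shpilka, A.: On identity testing of tensors, low-rank recovery and compressed sensing. In: Proc. 44th ACM Symposium on Theory of Computing (2012)

\bibitem{Fo}
Forney, G.D.: Minimal bases of rational vector spaces, with applications to multivariable linear systems. SIAM J. Control \textbf{13}, 493--520 (1975)

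\bibitem{Ga}
Gabidulin, E.M.: Theory of codes with maximum rank distance. Problems Inform. Transmission \textbf{21}, 1--12 (1985)

\bibitem{GabRaz}
Gabizon, A., Raz, R.: Deterministic extractors for affine sources over large fields. Combinatorica \textbf{28}, 415--440 (2008)

\bibitem{GR}
Gorla, E., Rosenthal, J.: Pole placement with fields of positive characteristic. arXiv:0912.2932 (2009)

\bibitem{GRSZ}
Guo, Z., Raj, R., Shangguan, C., Zhang, Z.: Explicit rank extractors and subspace designs via function fields, with applications to strong blocking sets. arXiv:2604.13431 (2026)

\bibitem{GXY}
Guruswami, V., Xing, C., Yuan, C.: Subspace designs based on algebraic function fields. Trans. Amer. Math. Soc. \textbf{370}, 8757--8775 (2018)

\bibitem{Fu}
Fulton, W.: A fixed point formula for varieties over finite fields. Math. Scand. \textbf{42}, 189--196 (1978)

\bibitem{Ho}
Hochster, M.: Grassmannians and their Schubert subvarieties are arithmetically Cohen--Macaulay. J. Algebra \textbf{25}, 40--57 (1973)

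\bibitem{PR}
Pratihar, R., Randrianarisoa, T.H.: Constructions of optimal rank-metric codes from automorphisms of rational function fields. arXiv:1907.05508 (2019)

\end{thebibliography}
\end{document}
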